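# Least-Squares Learning of Full-History Equilibria in Environments with Hidden State Variables and Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the convergence proposition of Marcet and Sargent (1989) to privately informed agents whose regressions gain lags as the sample grows. Under smoothness, memory, and moment conditions, beliefs that start in the domain of attraction of an E-stable equilibrium converge to forecasts that are rational given each agent's entire history. Convergence has probability one under a common projection facility, and probability near one without a facility if the prior is weighted heavily. The agents' lag schedules must be comparable unless each agent's learning is also stable by itself. Lag lengths may grow like a small power of $t$ or like $(\log t)^{1+\epsilon}$, but for every $c$ there is an E-stable economy in which learning with $c\log t$ lags is unstable. The results apply to Townsend's model when rental shocks have large variance.

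## I. Introduction

This paper asks whether least squares can teach differentially informed agents to forecast optimally given everything that they have observed. Marcet and Sargent (1989, proposition 1) use the method of Ljung (1977) to obtain convergence when each agent regresses on a fixed list of variables. If some state variables are hidden, the limit is rational only relative to that list, and forecast errors generally remain correlated with omitted lags. At the end of their section III they suggest sending the lag length to infinity, but they give no convergence result for that scheme. We supply one.

Our main condition restricts the spectrum of the derivative of the operator that carries perceived into optimal infinite-order regressions. We do not assume that this operator is a contraction, or that any finite-lag equilibrium is stable. We also do not assume that the state is bounded along a subsequence, as their assumption 6 does, and we need only slightly more than four moments.

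The lag length must not grow too slowly. Truncating the regressions can create an instability near the last included lag that the infinite-order system lacks. The instability is harmless if the truncation point moves quickly, and it can defeat learning if the lag length is logarithmic. Our proposition therefore cannot be obtained by applying the fixed-lag result at each lag length and passing to the limit.

The earlier work closest in aim is Chen and White (1998), who remove misspecification from a model with feedback by using Robbins-Monro procedures in a Hilbert space. We instead study ordinary least squares on a lengthening history of endogenous variables. For a fixed number of parameters, Kuan and White (1994) allow nonlinear dynamics, and Evans and Honkapohja (1998) obtain probability bounds without a projection facility from the results of Benveniste, Métivier, and Priouret (1990). Berk (1974) and Guo, Huang, and Hannan (1990) study regressions of growing order when the coefficients being estimated do not respond to the estimates.¹

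Section II states the model and the proposition. Section III applies it to Townsend's (1983) model. Section IV shows that logarithmic lag lengths can fail. The Appendix contains the regularity conditions and the remaining proofs.

> ¹ We borrow several tools. Freezing the parameters over short intervals is Ljung's device. Restarting an algorithm is a familiar way to stabilize it (Andrieu, Moulines, and Priouret 2005). Lemma 1 is a version of Baxter's (1963) inequality, proved in the manner of Newman (1975). Our "local" operators are modeled on the band-dominated operators of Rabinovich, Roch, and Silbermann (2004). It is classical that truncating a block Toeplitz operator can create new eigenvalues (Böttcher and Silbermann 1999).

## II. The Model and a Convergence Proposition

For a sequence of matrices $v=(v_k)$, write $\|v\|=\sum_k|v_k|$, where $|\cdot|$ is the spectral norm. Also write $v(\zeta)=\sum_k v_k\zeta^k$ and $(v^*)_k=v_{-k}'$. Products of sequences are convolutions. The operator $Q_p$ retains lags $1,\dots,p$, and $Q_\infty$ retains all positive lags. The norm of a list of sequences is the sum of their norms.

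The state is a vector $z_t$. Agent $j=a,b$ forecasts $y_{jt}=\bar e_jz_t$ from past values of $x_{jt}=e_jz_t$, where $e_j$ and $\bar e_j$ are fixed matrices. At date $t$ the agent uses $p_{jt}$ lags. Either both lag lengths are constant or both increase to infinity. Put $P_j=\lim_t p_{jt}$. Beliefs are a pair $\beta=(\beta_a,\beta_b)$ of summable sequences, representing the rules

$$E^*(y_{jt}\mid x_{j,t-1},x_{j,t-2},\dots)=\sum_{l=1}^{P_j}\beta_{jl}\,x_{j,t-l}.\tag{1}$$

Constant beliefs produce the law of motion

$$z_t=\sum_{l\ge1}T_l(\beta)z_{t-l}+V(\beta)\epsilon_t,\qquad E\epsilon_t\epsilon_t'=I.\tag{2}$$

Marcet and Sargent's model is the case in which $P_j=1$ and $T$ has one lag.

Let $D_s$ be the set of beliefs for which $T$ and $V$ are defined and $I-T(\beta)(\zeta)$ is nonsingular for $|\zeta|\le1$. By Wiener's lemma, $\Psi=(I-T)^{-1}V$ is then summable and one-sided. The stationary autocovariances $Ez_tz_{t-k}'$ form the sequence $\Gamma=\Psi\Psi^*$.

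A *moment vector* is a list $G=(R_a,r_a,R_b,r_b)$ of summable sequences. Here $R_j=R_j^*$ has lags $|k|<P_j$, and $r_j$ has lags $1,\dots,P_j$. Beliefs $\beta\in D_s$ generate the moment vector $M(\beta)$ with

$$R_{jk}=e_j\Gamma_ke_j',\qquad r_{jk}=\bar e_j\Gamma_ke_j'.\tag{3}$$

Let $\mathcal T_p(R)$ be the Toeplitz operator $v\mapsto Q_p(vR)$ on the range of $Q_p$. Call $G$ *positive* if both $\mathcal T_{P_j}(R_j)$ are positive definite. For $P_j=\infty$ we mean by this that $R_j(\zeta)$ is positive definite on $|\zeta|=1$. The $p$-lag regression implied by a positive $G$ is

$$B_{jp}(G)=\mathcal T_p(R_j)^{-1}Q_pr_j.\tag{4}$$

Put $B=(B_{aP_a},B_{bP_b})$, $B_t=(B_{ap_{at}},B_{bp_{bt}})$, and $S=B\circ M$.

**DEFINITION.** An *equilibrium* is a $\beta_f\in D_s$ such that $G_f=M(\beta_f)$ is positive and $\beta_f=S(\beta_f)$. It is a *full-history equilibrium* if $P_a=P_b=\infty$. It is *E-stable* if the spectrum of $DS(\beta_f)$ lies in the half-plane $\operatorname{Re}<1$.

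In a full-history equilibrium, each agent's forecast errors are orthogonal to the whole past of that agent's regressors.

Learning starts at date $t_0$ from a prior moment vector $G^0$, which has the weight of $t_0$ observations. The initial arrays are $\hat R_{jt_0}(l,m)=R^0_{j,m-l}$ and $\hat r_{jt_0}(m)=r^0_{jm}$. Thereafter

$$\begin{aligned}\hat R_{jt}(l,m)&=\hat R_{j,t-1}(l,m)+t^{-1}\big[x_{j,t-l}x_{j,t-m}'-\hat R_{j,t-1}(l,m)\big],\\ \hat r_{jt}(m)&=\hat r_{j,t-1}(m)+t^{-1}\big[y_{jt}x_{j,t-m}'-\hat r_{j,t-1}(m)\big].\end{aligned}\tag{5}$$

The belief $\beta_{jt}$ has $p_{jt}$ lags and solves the normal equations

$$\sum_{l\le p_{jt}}\beta_{jt,l}\hat R_{jt}(l,m)=\hat r_{jt}(m),\qquad m\le p_{jt}.\tag{6}$$

The state follows (2) with $\beta_{t-1}$ in place of $\beta$.

The associated differential equation lives on the open set $\mathcal D=\{G\text{ positive}:B(G)\in D_s\}$. It is

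$$\frac{dG}{d\tau}=M(B(G))-G.\tag{7}$$

With one lag, the substitution $\beta_j=r_jR_j^{-1}$ turns (7) into Marcet and Sargent's equation (8). Write $\varphi(\tau,G)$ for the flow of (7) and $D_A$ for the domain of attraction of $G_f$.

The linearization at $G_f$ is $\mathcal L-I$, where $\mathcal L=DM\,DB$. Since $DS=DB\,DM$, the operators $\mathcal L$ and $DS$ have the same nonzero spectrum. E-stability thus makes $G_f$ exponentially stable. In that case $D_A$ is open, and compact subsets of $D_A$ are attracted uniformly. Each such subset lies in a compact forward-invariant subset of $D_A$.

To describe the projection facility, measure the distance between the arrays in use and a moment vector by

$$d_t(G)=\sum_j\Big[\max_{l\le p_{jt}}\sum_{m\le p_{jt}}|\hat R_{jt}(l,m)-R_{j,m-l}|+\sum_{m\le p_{jt}}|\hat r_{jt}(m)-r_{jm}|\Big].$$

Choose a compact set $\mathcal C\subset\mathcal D$ containing $G^0$, a radius $\delta>0$, and an exponent $\alpha$ as in assumption 4. After the update (5), and before (6) is solved, the facility resets both agents' arrays to their initial values in either of two events:

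- $d_t(G)\ge\delta$ for every $G\in\mathcal C$.
- One of the observations $y_{jt},x_{j,t-1},\dots,x_{j,t-p_{jt}}$ exceeds $t^\alpha$ in norm.

Assumptions 1–4 are stated in the Appendix. They require that $T$ and $V$ be smooth, that a belief about a given lag mainly affect nearby lags, and that the shocks have $q>4$ moments. They also require $p_{jt}=O(t^\kappa)$ with $3\kappa+4/q<1$. Convergence needs one further assumption, which is empty when lag lengths are constant.

**ASSUMPTION 5.** If the lag lengths grow, then for $j=a,b$,

$$p_{j,\lfloor\lambda t\rfloor}-p_{jt}\to\infty\quad\text{for every }\lambda>1,\tag{8}$$

and at least one of the following holds.

- (a) For some integer $\Lambda$ and all large $t$, $p_{at}\le p_{b,\Lambda t}$ and $p_{bt}\le p_{a,\Lambda t}$.
- (b) For $j=a,b$, the spectrum of $\partial S_j/\partial\beta_j$ at $\beta_f$ lies in $\operatorname{Re}<1$.

Condition (8) holds for $\lceil c_jt^\kappa\rceil$ and for $\lceil(\log t)^{1+\epsilon}\rceil$. Condition (a) holds for a common schedule and for the pair $\lceil c_at^\kappa\rceil,\lceil c_bt^\kappa\rceil$. Condition (b) lets the agents choose unrelated schedules. It is akin to the extra conditions that Honkapohja and Mitra (2006) find for agents with different gains.

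**PROPOSITION 1.** *Let assumptions 1–4 hold. In statements i and iii, take $\delta\le\delta_0$ and, if the lag lengths grow, $p_{jt_0}\ge p_0$. The constants $\delta_0>0$ and $p_0$ depend on $\mathcal C$ and the primitives but not on $t_0$.*

*i) Let $\beta_f$ be an E-stable equilibrium and let assumption 5 hold. Let $\mathcal C$ be any compact forward-invariant subset of $D_A$ containing $G^0$. With probability one, the facility is invoked finitely often and $\|\beta_t-\beta_f\|\to0$.*

*ii) Let $\beta_f$ be an E-stable equilibrium, let assumption 5 hold, and let $G^0\in D_A$. Use no facility. For each $\eta>0$ there are $C,\nu'>0$ such that, with probability at least $1-Ct_0^{-\nu'}$, beliefs are defined at every date, converge to $\beta_f$, and satisfy*
$$\|\beta_t-B(\varphi(\log(t/t_0),G^0))\|\le\eta\quad\text{for all }t\ge t_0.$$

*iii) Let $\mathcal C$ be any compact subset of $\mathcal D$ containing $G^0$. On almost every path on which the facility is invoked finitely often and $\beta_t$ converges, the limit is an equilibrium.*

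*iv) Let $T$ and $V$ be twice continuously differentiable. Let $\beta_f$ be an equilibrium at which $DS$ has a spectral point with real part greater than one. Use no facility. There are $\eta>0$ and priors $G^0$ arbitrarily near $G_f$ for which the probability that $\|\beta_t-\beta_f\|>\eta$ at some date tends to one as $t_0\to\infty$.*

Statements i and ii are the main results. Statement iii identifies the possible limits, and statement iv shows that the spectral condition is necessary for stability, apart from the borderline case.

The setting differs from Marcet and Sargent's in some respects other than the lag length. We weight observations equally. Our facility is common to the two agents, has one reset point, and screens outliers; these features let us prove a bound on the state rather than assume one. Statement iv asserts instability, which is weaker than their assertion that convergence has probability zero.

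## III. A Model of Townsend

We use Marcet and Sargent's version of Townsend's model, with a discount factor $0<b<1$. In industry $j$, price $\pi_{jt}$ and capital $K_{jt}$ satisfy

$$\pi_{jt}=-AfK_{jt}+u_{jt},\qquad u_{jt}=\theta_t+\epsilon_{jt},\qquad\theta_t=\rho\theta_{t-1}+v_t,$$

$$K_{j,t+1}=K_{jt}+\frac{Nf}{d}\sum_{i\ge1}b^iE_t^*\pi_{j,t+i}-\frac Ndw_{jt}.$$

Here $A,f,N,d>0$ and $|\rho|<1$. The five shocks are mutually orthogonal and form an i.i.d. vector with $q>4$ moments. The $\epsilon_{jt}$ have positive variances, and the two rental shocks $w_{jt}$ have a common variance. Firms observe their own industry's capital and price and the price in the other industry, $j'$. They forecast with a vector autoregression.²

> ² Sargent (1991) computes equilibria of such models with ARMA perceptions. Kasa (2000) and Pearlman and Sargent (2005) obtain finite representations for some versions. Chahrour and Jurado (2024) prove that the equilibrium state of Townsend's original model is infinite-dimensional. Our concern is whether the full-history equilibrium can be learned.

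Let $1/s$ be the standard deviation of $AfNw_{jt}/d$. Put $k_{jt}=sAfK_{jt}$ and $c=NAf^2/d$. After a change of variables that does not affect forecasts, firms run the autoregression of

$$x_{jt}=y_{jt}=(k_{jt},\ u_{jt},\ su_{j't}-k_{j't})'.$$

Their own price is given by $s\pi_{jt}=\iota_sx_{jt}$, where $\iota_s=(-1,s,0)$. By the prediction formula of Hansen and Sargent (1980),

$$k_{j,t+1}=k_{jt}+\sum_{m\ge0}\Phi_m(\beta_j)x_{j,t-m}-\tilde w_{jt},\qquad\Phi(\beta_j)=c\,\iota_s[I-\beta_j(b)]^{-1}H\beta_j.\tag{9}$$

Here $(H\beta_j)_m=\sum_{l>m}b^{l-m}\beta_{jl}$ and $\tilde w_{jt}$ has unit variance. We take as domain the beliefs for which $I-\beta_j(\zeta)$ is nonsingular on $|\zeta|\le b$. With $z_t=(k_{at},u_{at},k_{bt},u_{bt},\theta_t)'$, the model has the form (2).

The derivative of $\Phi$ in a direction $\Delta$ is

$$c\,\iota_s[I-\beta_j(b)]^{-1}\big\{H\Delta+\Delta(b)[I-\beta_j(b)]^{-1}H\beta_j\big\}.\tag{10}$$

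Thus assumptions 1 and 2 hold, with locality following from $b<1$.

**PROPOSITION 2.** *Fix all parameters other than the variance of the rental shocks. If that variance is large enough, the model has an E-stable full-history equilibrium that satisfies assumption 5(b). Statements i and ii of proposition 1 therefore apply for any two lag schedules that satisfy assumption 4 and (8).*

*Proof.* The rescaled model is defined and smooth at $s=0$, so we begin there. Let $\lambda\in(0,1)$ solve $1-\lambda=cb\lambda/(1-b\lambda)$, and consider the economy $k_{j,t+1}=\lambda k_{jt}-\tilde w_{jt}$. The three components of $x_j$ are mutually orthogonal processes with positive spectral densities. Their autoregression satisfies

$$I-\beta_{fj}(\zeta)=\operatorname{diag}\Big(1-\lambda\zeta,\ \frac{1-\rho\zeta}{1-\vartheta_j\zeta},\ 1-\lambda\zeta\Big)$$

for some $|\vartheta_j|<1$. Hence $\iota_0[I-\beta_{fj}(b)]^{-1}=(-1/(1-b\lambda),0,0)$. Substitution in (9) reproduces this economy, so $\beta_f$ is an equilibrium.

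By (10), $D\Phi(\beta_{fj})$ involves only the first row of $\Delta$. Beliefs affect $S$ only through $\Phi(\beta_a)$ and $\Phi(\beta_b)$. Because $\tilde w_{jt}$ is orthogonal to the past, the first row of $S_j(\beta)$ is exactly the rule (9). It follows that $DS$ and each $\partial S_j/\partial\beta_j$ are block triangular. Their diagonal blocks are zero, except for a block $\mathcal A_j$ on the first row of $\beta_j$.

Identify that row of $\Delta$ with the variable $\xi_t=\sum_l\Delta_lx_{j,t+1-l}$. Let $\mathcal E$ map the coefficients of $\xi_t$ into those of its forecast $E_t^*\xi_{t+1}$ under $\beta_{fj}$. The expression in braces in (10) gives the coefficients of $\sum_{i\ge1}b^iE_t^*\xi_{t+i-1}$. Therefore

$$\mathcal A_j=-\frac{cb}{1-b\lambda}(I-b\mathcal E)^{-1}.$$

Rewriting $\xi_t$ in terms of innovations is a bounded invertible change of coordinates, and it turns $\mathcal E$ into the backward shift. The spectrum of $\mathcal E$ thus lies in the closed unit disk, and that of $\mathcal A_j$ lies in $\operatorname{Re}<0$.

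In particular $I-DS$ is invertible, so the implicit function theorem gives an equilibrium for all small $s$. The spectral conditions persist because the spectrum is upper semicontinuous in the operator norm. ∎

## IV. A Model in Which Slowly Growing Lags Fail

Let $x_t$ be i.i.d. standard normal and let $\theta_t=\rho\theta_{t-1}+x_t$ be hidden. Both agents regress on lags of $x_t$. Agent $a$ forecasts $y_t$, while agent $b$ forecasts a delayed report, $y_{t-1}$. The outcome responds to their disagreement:

$$y_t=\theta_{t-1}+g\sum_{l\ge1}(\Delta_l+\Delta_{l-1})x_{t-l},\qquad\Delta_l=\beta_{al}-\beta_{b,l+1},\quad\Delta_0=0.\tag{11}$$

With $z_t=(x_t,\theta_t,y_t,y_{t-1})'$, assumptions 1–3 hold. In $M(\beta)$, each $R_j$ is the autocovariance sequence of white noise, and

$$r_{al}=r_{b,l+1}=\rho^{l-1}+g(\Delta_l+\Delta_{l-1}),\qquad r_{b1}=0.\tag{12}$$

**PROPOSITION 3.** *Let $c>0$, $g>ce^{1/c}$, and $e^{-1/(8c)}<\rho<1$. Suppose that the agents use a common lag schedule.*

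*i) There is a unique full-history equilibrium, and $(DS)^2=0$. Statements i and ii of proposition 1 apply to it under assumption 4 and (8).*

*ii) For every constant lag length, $DS$ has the eigenvalue $g>1$.*

*iii) Let $p_t=\lfloor c\log t\rfloor$, let $G^0=G_f$ be the moment vector of the full-history equilibrium, and use no facility. For some $\eta>0$, the probability that $\|\beta_t-\beta_f\|>\eta$ at some date tends to one as $t_0\to\infty$.*

With infinitely many lags the agents agree, and the feedback vanishes. With $p$ lags, agent $b$ has no coefficient to offset $\beta_{ap}$, which therefore feeds on itself and on to the next lag. Statement iii shows that (8) cannot be replaced by logarithmic growth, however large the constant.

## V. Extensions

Proposition 3 bears on computation. The fixed-lag differential equation can be unstable at every lag length even though the full-history equilibrium is E-stable. Failure of that numerical method is thus not evidence that the equilibrium cannot be learned.

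Three questions remain open. We have not proved that convergence to an unstable full-history equilibrium has probability zero. We have not treated separate facilities for the two agents. Finally, proposition 2 does not establish E-stability of Townsend's model at all parameter values, and it does not cover Marcet and Sargent's tables, which set $b=1$.

## Appendix

### A. Assumptions

Call a bounded operator between spaces of summable sequences *local* if, for each $\varepsilon>0$, there is an $N$ with the following property. Every sequence of norm one supported on lags $\pm k$ has an image whose terms at lags $l$ with $\big||l|-k\big|>N$ have total norm at most $\varepsilon$. Sums, products, and norm limits of local operators are local. So are $Q_p$, the map $v\mapsto v^*$, and convolution with a summable sequence.

**ASSUMPTION 1.** On an open set of beliefs, $T$ and $V$ are continuously differentiable, with $T$ taking values in the summable sequences.

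**ASSUMPTION 2.** There is an integer $J$ such that $T(\beta)$ has at most $Jp$ lags whenever $\beta$ has at most $p$. If the lag lengths grow, the derivatives of $T$ and $V$ at the equilibrium under study are local, with $V$ regarded as a term at lag zero.

**ASSUMPTION 3.** The $\epsilon_t$ are i.i.d. with mean zero, identity covariance, and $E|\epsilon_t|^q<\infty$ for some $q>4$. The history $z_s$, $s\le t_0$, is nonrandom and bounded by a constant independent of $t_0$.

**ASSUMPTION 4.** The $p_{jt}$ are nonrandom, nondecreasing, and $O(t^\kappa)$, where $\kappa>0$ and $3\kappa+4/q<1$. The exponent $\alpha$ satisfies $\alpha>1/q$ and $\chi\equiv1-3\kappa-4\alpha>0$.

Fix a compact $\mathcal C\subset\mathcal D$. Constants $C$ may change from line to line. In lemmas 1–3, which do not use assumption 5, they do not depend on $\delta$ or $t_0$. Let $\bar p(t)$ be an integer upper bound for both $p_{jt}$ that is nondecreasing and of order $t^\kappa$.

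### B. The regression operators

**LEMMA 1.** *There is a $\delta_1>0$ such that the following hold for $G$ within $\delta_1$ of $\mathcal C$.*

*(a) $\|\mathcal T_p(R_j)^{-1}\|\le C$ for $p=P_j$ and for every $p=p_{jt}$. If $P_j=\infty$, then $\mathcal T_\infty^{-1}Q_\infty$ is local, and $w=\mathcal T_\infty^{-1}Q_\infty v$ satisfies*
$$\|\mathcal T_p^{-1}Q_pv-w\|\le C\|w-Q_pw\|.\tag{A1}$$

*(b) The maps $B_t$ are uniformly Lipschitz, and $B_t\to B$ uniformly on compact sets. If $d_t(G)\le\delta_1$, the matrices in (6) have inverses of norm at most $C$, and $\|\beta_t-B_t(G)\|\le Cd_t(G)$.*

*Proof.* For constant lags, (a) follows from compactness. Otherwise fix a positive $G$, and choose $c_0$ so that $W=I-R_j/c_0$ has $\sup_{|\zeta|=1}|W(\zeta)|=\varrho<1$. Split $W$ into the part with lags $|k|\le N$ and the remaining single-lag terms. Choose $N$ so that the latter have total norm $\varepsilon$ with $\varrho+2\varepsilon<1$.

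Expand the $n$th power of $v\mapsto Q_p(vW)$ accordingly. Each product maps a single lag into at most $2nN+1$ lags. Its norm is therefore at most $C(2nN+1)^{1/2}$ times its norm on square-summable sequences. Summing over the products bounds the $n$th power by $C(2nN+1)^{1/2}(\varrho+2\varepsilon)^n$, for every $p\le\infty$.

The Neumann series for $\mathcal T_p^{-1}$ thus converges uniformly in $p$, and its terms are local. The bound extends to a neighborhood of $\mathcal C$ because $\|\mathcal T_p(R)-\mathcal T_p(\tilde R)\|\le\|R-\tilde R\|$. Inequality (A1) follows from the identity

$$Q_pv=\mathcal T_pQ_pw+Q_p[(w-Q_pw)R_j].$$

For (b), use

$$B_{jp}(G)-B_{jp}(\tilde G)=\mathcal T_p(R_j)^{-1}Q_p\big[r_j-\tilde r_j-B_{jp}(\tilde G)(R_j-\tilde R_j)\big].\tag{A2}$$

The same identity holds for the sample arrays, whose operator differs from $\mathcal T_p(R_j)$ by at most $d_t(G)$. Uniform convergence follows from (A1), since the tails of a compact set of summable sequences vanish uniformly. ∎

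The maps $T$, $V$, $(I-T)^{-1}$, and $M$ are bounded and Lipschitz on a closed neighborhood $\mathcal U\subset D_s$ of the compact set $B(\mathcal C)$. Shrink $\delta_1$ and choose $p_0$ so that $B_t(G)\in\mathcal U$ whenever $G$ is within $\delta_1$ of $\mathcal C$.

Under the facility, each date has a $G^{(t)}\in\mathcal C$ with $d_t(G^{(t)})<\delta$. For $\delta_0\le\delta_1/2$, lemma 1 gives

$$\|\beta_t-B(G^{(t)})\|\le C\delta+\sup_{\mathcal C}\|B_t-B\|.\tag{A3}$$

We choose $\delta_0$ and $p_0$ so that every $\beta_t$ lies in $\mathcal U$.

### C. A bound on the state

**LEMMA 2.** *(a) There is a $\gamma>0$ such that, if $\beta\in\mathcal U$ has at most $p$ lags, the coefficients of $[I-T(\beta)]^{-1}$ beyond lag $h$ have total norm at most $Ce^{-\gamma h/p}$.*

*(b) For $\delta_0$ small, there is a nonrandom $t_1$, independent of $t_0$, such that under the facility*
$$\sup_{s\le t}|z_s|\le C\sup_{s\le\max(t_0,t_1)}|z_s|+C\max_{t_0<s\le t}|\epsilon_s|.$$

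*Proof.* Let $C_0$ bound $\|(I-T)^{-1}\|$ on $\mathcal U$. By assumption 2 we can choose $\gamma,\eta_0>0$, independent of $p$, so that

$$\sum_l|e^{\gamma l/p}T_l(\beta)-T_l(\bar\beta)|\le\frac1{2C_0}\tag{A4}$$

whenever $\beta,\bar\beta\in\mathcal U$ have at most $p$ lags and are within $\eta_0$ of each other. Taking $\beta=\bar\beta$, a Neumann series gives (a).

Suppose that $\beta_s,\dots,\beta_{t-1}$ have at most $p$ lags and lie within $\eta_0$ of $\beta_s$. Put $Z_i=\max_{i-Jp<h\le i}|z_h|$. Let $\tilde z_i=e^{\gamma(i-s)/p}z_i$ for $i>s$, and let $\tilde z_i=0$ otherwise. Then $\tilde z$ obeys the constant recursion with coefficients $T(\beta_s)$, with two additions. One is a perturbation of the coefficients bounded by (A4). The other is a forcing term of size at most $CZ_s+Ce^{\gamma(i-s)/p}|\epsilon_i|$. Inverting $I-T(\beta_s)$ and taking maxima gives

$$Z_t\le C_1e^{-\gamma(t-s)/p}Z_s+C_1\max_{s<i\le t}|\epsilon_i|,\qquad C_1\ge1.\tag{A5}$$

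Choose an integer $N$ with $C_1^2e^{-\gamma N}\le1/2$. For large $t$, put $p=\bar p(t)$ and $s=\max(t-Np,t_0)$.

Consider dates $i\le i'$ in $[s,t]$ with no reset in $(i,i']$. The observations that update the entries used at date $i$ have all passed the outlier screen. Hence

$$d_i(G^{(i')})\le\delta+CNp^2t^{2\alpha-1}=\delta+o(1).$$

By lemma 1, all beliefs between $i$ and $i'$ lie within $C\delta+o(1)$ of $B(G^{(i')})$. Moreover, every reset sets beliefs to $B(G^0)+o(1)$.

Split $[s,t]$ at its first reset, if there is one. For small $\delta_0$ and $t\ge t_1$, each of the two pieces satisfies the hypothesis of (A5). If $s=t-Np$, we obtain

$$|z_t|\le\tfrac12\sup_{i\le s}|z_i|+C\max_{t_0<i\le t}|\epsilon_i|.$$

If $s=t_0$, the same inequality holds with $C_1^2$ in place of $1/2$. Taking suprema proves (b). ∎

### D. Averaging

For $t>t_0$, let $\sigma$ be the last reset date before $t$, counting $t_0$ as a reset. Define

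$$G_t=\frac\sigma tG^0+\frac1t\sum_{s=\sigma}^{t-1}M(\beta_s).\tag{A6}$$

**LEMMA 3.** *Put $\nu=\chi/4$. Under the facility there is an almost surely finite $t^*$ such that, at every $t>t^*$, the outlier screen is passed and $d_t(G_t)\le t^{-\nu}$. Here $d_t$ is evaluated before any reset at $t$. For some $\nu'>0$, one can take $t^*=t_0$ with probability at least $1-Ct_0^{-\nu'}$.*

*Proof.* Choose $\alpha_0\in(1/q,\alpha)$. Almost surely $|\epsilon_t|\le t^{\alpha_0}$ eventually. This holds for all $t>t_0$ with probability at least $1-Ct_0^{1-q\alpha_0}$. Lemma 2 then gives $\sup_{s\le t}|z_s|=O(t^{\alpha_0})$, which proves the claim about outliers in both forms.

Let $n$ be the power of two with $t\le n<2t$. Put $p=\bar p(n)$, $h=\lceil p\log^2n\rceil$, and $Z=n^\alpha$. We may assume that all states and shocks up to date $n$ are bounded by $Z$.

*Variation of beliefs.* At a date $i$ with no reset and no change of lag length, (5) and (6) give the usual recursive least-squares formula. With lemma 1, it yields $\|\beta_i-\beta_{i-1}\|\le CpZ^2/i$. The lag lengths change at no more than $2p$ dates, and each such date contributes at most $C$. Thus

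$$\sum_{\sigma<i<t}\|\beta_i-\beta_{i-1}\|\le CpZ^2\log n.\tag{A7}$$

*Freezing.* For $s>t_0+h$ and $s-p\le i\le s$, define

$$z_i^{(s)}=\sum_{0\le k<i-s+h}\Psi_k(\beta_{s-h})\epsilon_{i-k},\qquad v_s=\sum_{s-h<i<s}\|\beta_i-\beta_{i-1}\|.$$

Solve (2) forward from date $s-h$ with coefficients frozen at $\beta_{s-h}$. Changes in the coefficients add a forcing term of size at most $CZv_s$. Earlier states add forcing only up to date $s-h+Jp$, and lemma 2(a) bounds their effect. Hence $|z_i-z_i^{(s)}|\le CZ(v_s+n^{-1})$.

For $0\le l,m\le p$, let $\xi_s(l,m)$ be the product $z_{s-l}^{(s)}z_{s-m}^{(s)\prime}$ minus its conditional expectation at date $s-h$. By lemma 2(a), that expectation is $\Gamma_{m-l}(\beta_{s-h})+O(n^{-1})$. Therefore

$$z_{s-l}z_{s-m}'-\Gamma_{m-l}(\beta_{s-1})=\xi_s(l,m)+O\big(Z^2(v_s+n^{-1})\big).$$

Sum this over $\sigma+h<s\le t$ and use (A7). The first $h$ dates after $\sigma$ contribute $O(hZ^2)$ to each entry. Summing also over $m$ gives

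$$t\,d_t(G_t)\le Cp^2hZ^4\log n+CY_n,\tag{A8}$$

where

$$Y_n=\max_{l\le p}\sum_{m\le p}\max_{u\le n}\Big|\sum_{t_0+h<s\le u}\xi_s(l,m)\Big|.$$

The first term in (A8) is $O(n^{1-\chi}\log^3n)$, and $Y_n$ does not involve $\sigma$.

*The martingale term.* All beliefs lie in $\mathcal U$, so the $\xi_s(l,m)$ are bounded in $L^{q/2}$. Within each residue class of $s$ modulo $h$, they are martingale differences. The Burkholder and Doob inequalities bound each inner maximum by $Ch(n/h)^{1/2}$ in $L^{q/2}$. Consequently

$$EY_n\le Cp^{1+2/q}(nh)^{1/2}\le Cn^{1-\chi/2},\qquad \Pr(Y_n>n^{1-\chi/3})\le Cn^{-\chi/6}.$$

These probabilities are summable over powers of two, and their sum over $n\ge t_0$ is $O(t_0^{-\chi/6})$. Together with (A8), this proves both claims. ∎

### E. Stability with a moving truncation point

At an equilibrium $\beta_f$, define $\mathcal N_jG=r_j-\beta_{fj}R_j$ and

$$\mathcal L_{jt}=\frac{\partial M}{\partial\beta_j}(\beta_f)\,\mathcal T_{p_{jt}}(R_{fj})^{-1}Q_{p_{jt}}\mathcal N_j,\qquad\mathcal L_t=\mathcal L_{at}+\mathcal L_{bt}.$$

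Define $\mathcal L_j$ in the same way with $P_j$ in place of $p_{jt}$, so that $\mathcal L=\mathcal L_a+\mathcal L_b$. Let $U(t,s)$ be the transition operator of the recursion

$$X_{i+1}=X_i+\frac{(\mathcal L_i-I)X_i}{i+1}.$$

**LEMMA 4.** *If $\beta_f$ is E-stable and assumption 5 holds, there is a $\mu'\in(0,1)$ such that $\|U(t,s)\|\le C(s/t)^{\mu'}$ for all large $s$ and all $t\ge s$.*

*Proof.* The $\mathcal L_t$ are uniformly bounded. It therefore suffices to find an integer $\lambda>1$ with $\limsup_s\|U(\lambda s,s)\|<1/2$.

E-stability gives $\|e^{\tau(\mathcal L-I)}\|\le Ce^{-\mu\tau}$ for some $\mu\in(0,1)$. For a fixed operator, the Euler product between dates $i\le i'$ in $[s,\lambda s]$ differs from the exponential at time $\log(i'/i)$ by $O(1/s)$. This settles the case of constant lags.

Suppose that the lags grow. The derivatives of $\Psi$ and $\Gamma$ are

$$d\Psi=(I-T)^{-1}(dT\,\Psi+dV),\qquad d\Gamma=d\Psi\,\Psi^*+\Psi\,d\Psi^*.$$

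By assumption 2 and lemma 1, $\mathcal L_a$ and $\mathcal L_b$ are thus local.

The norm of an operator on summable sequences is its supremum over unit vectors supported on a single pair of lags $\pm k$. Fix such a vector $X$, and define

$$\tilde{\mathcal L}_i=\sum_j\mathbf 1\{p_{ji}\ge k\}\mathcal L_j,\qquad \tilde X_s=X,\qquad \tilde X_{i+1}=\tilde X_i+\frac{(\tilde{\mathcal L}_i-I)\tilde X_i}{i+1}.$$

On $[s,\lambda s]$, the operator $\tilde{\mathcal L}_i$ passes through at most three phases: first zero, then one of the $\mathcal L_j$, and then $\mathcal L$.

Let $\tau_2$ be the length of the middle phase in logarithmic time. We claim that $\|e^{\tau_2(\mathcal L_j-I)}\|\le Ce^{-\mu\tau_2}$, after reducing $\mu$ if necessary. Under assumption 5(a), this holds because $\tau_2\le\log\Lambda$. Under 5(b), it holds because $\mathcal L_j$ and $\partial S_j/\partial\beta_j$ have the same nonzero spectrum. Multiplying the bounds for the three phases gives

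$$\|\tilde X_{\lambda s}\|\le C\lambda^{-\mu}+o(1),\tag{A9}$$

uniformly in $k$ and $X$, with $C$ independent of $\lambda$.

Each $\tilde X_i$ is a combination of products of $\mathcal L_a$, $\mathcal L_b$, and $\mathcal L$ applied to $X$. The products with $n$ factors have nonnegative weights totaling at most $(\log\lambda)^n/n!$. Hence, given $\varepsilon>0$, there is an $N$ independent of $s,i,k,X$ with the following property. Both $\mathcal N_j\tilde X_i$ and $\mathcal T_\infty^{-1}Q_\infty\mathcal N_j\tilde X_i$ have norm at most $\varepsilon$ on the lags $l$ with $\big||l|-k\big|>N$.

There are three cases for each $j$.

- If $p_{ji}<k-N$, then $\|\mathcal L_{ji}\tilde X_i\|\le C\varepsilon$.
- If $p_{ji}>k+N$, then $\|(\mathcal L_{ji}-\mathcal L_j)\tilde X_i\|\le C\varepsilon$ by (A1).
- The dates in $[s,\lambda s]$ with $|p_{ji}-k|\le N$ form an interval. By (8), its length is $o(s)$ uniformly in $k$.

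Variation of constants now gives

$$\|U(\lambda s,s)X-\tilde X_{\lambda s}\|\le C_\lambda\sum_{i=s}^{\lambda s-1}\frac{\|(\mathcal L_i-\tilde{\mathcal L}_i)\tilde X_i\|}{i+1}\le C'_\lambda\,(\varepsilon+o(1)).$$

Since $\varepsilon$ is arbitrary, (A9) yields $\limsup_s\|U(\lambda s,s)\|\le C\lambda^{-\mu}$. Take $\lambda$ large. ∎

Now consider sequences that satisfy

$$G_{t+1}=G_t+\frac{M(B_t(G_t))-G_t+u_t}{t+1},\qquad t\ge s.\tag{A10}$$

**LEMMA 5.** *(a) Given $\eta>0$ and $\bar\tau<\infty$, there is an $\eta'>0$ such that the following holds for all large $s$. Suppose that $\varphi(\tau,G)\in\mathcal C$ for $0\le\tau\le\bar\tau$ and that $\|G_s-G\|\le\eta'$. If $\log(t/s)\le\bar\tau$ and $\|u_i\|\le\eta'$ for $s\le i<t$, then*
$$\|G_t-\varphi(\log(t/s),G)\|\le\eta.$$

*(b) Let $\beta_f$ be E-stable, let assumption 5 hold, and let $\mathcal C\subset D_A$ be forward invariant. Then (a) holds with $\bar\tau=\infty$. If in addition $\eta$ is small enough and $u_t\to0$, then $G_t\to G_f$.*

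*Proof.* The maps $M\circ B_t$ are uniformly Lipschitz near $\mathcal C$ and converge to $M\circ B$ uniformly on $\mathcal C$. Thus (A10) is an Euler scheme for (7) perturbed by $u_t+o(1)$. Gronwall's inequality gives (a).

For (b), put $X_t=G_t-G_f$ and $\omega_t=\|M(B_t(G_f))-G_f\|$, so that $\omega_t\to0$. Use (A2) and the continuity of $DM$. For any $\varepsilon>0$, if $t$ is large and $X_t$ lies in a small enough ball, then

$$X_{t+1}=X_t+\frac{(\mathcal L_t-I)X_t+w_t}{t+1},\qquad\|w_t\|\le\varepsilon\|X_t\|+\omega_t+\|u_t\|.$$

By lemma 4,

$$\|X_t\|\le C(s/t)^{\mu'}\|X_s\|+Ct^{-\mu'}\sum_{i=s}^{t-1}(i+1)^{\mu'-1}\|w_i\|.\tag{A11}$$

Since $t^{-\mu'}\sum_{i\le t}i^{\mu'-1}\le1/\mu'$, we choose $\varepsilon$ with $C\varepsilon/\mu'\le1/2$. Induction on $t$ then shows that

$$\|X_t\|\le C\Big(\|X_s\|+\max_{s\le i<t}(\omega_i+\|u_i\|)\Big),$$

provided that the right side is smaller than the radius of the ball. If $u_t\to0$, (A11) also gives $\limsup\|X_t\|\le\frac12\limsup\|X_t\|$, so $X_t\to0$.

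Finally, $\mathcal C$ is attracted uniformly to $G_f$. Use (a) until all trajectories from $\mathcal C$ have entered a sufficiently small ball for good, and use the local estimate afterward. ∎

### F. Proof of proposition 1

Between resets, the sequence (A6), started at $G_\sigma=G^0$, satisfies (A10) with $u_t=M(\beta_t)-M(B_t(G_t))$. Lemmas 1 and 3 give $\|u_t\|\le Ct^{-\nu}$ for large $t>t^*$, as long as $G_t$ is within $\delta_1$ of $\mathcal C$. Also $u_\sigma=0$. We use two consequences.

*No reset follows a late reset.* Let $\sigma\ge t^*$ be a large reset date, possibly $t_0$. Apply lemma 5 with $\eta\le\delta/2$. By induction on $t$, throughout the horizon covered by that lemma,

$$\|G_t-\varphi(\log(t/\sigma),G^0)\|\le\eta,\qquad d_t\big(\varphi(\log(t/\sigma),G^0)\big)\le\eta+t^{-\nu}<\delta.\tag{A12}$$

The outlier screen is also passed. Hence no further reset occurs within that horizon.

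*Position after the last reset.* Suppose that there are finitely many resets. Then $d_t(G_t)\to0$ and $d_t(G^{(t)})<\delta$. On the lags that the agents use, $G_t$ and $G^{(t)}$ therefore differ by at most $2\delta+o(1)$.

If the lags grow, we must also bound the other lags. By (A3), $M(\beta_s)$ is within $C\delta+o(1)$ of the compact set $M(B(\mathcal C))$. The tails of that set and of $\mathcal C$ vanish uniformly. By (A6), the other lags contribute at most $C\delta+o(1)$. In either case,

$$\limsup_t\operatorname{dist}(G_t,\mathcal C)\le C\delta,\tag{A13}$$

with $C$ independent of $\delta$.

*Statement i.* By (A12) with $\bar\tau=\infty$, there are almost surely finitely many resets. Fix a small $\eta$ in lemma 5(b), and choose $\delta_0$ so that the bound in (A13) is below the corresponding $\eta'$. Applying that lemma from a large date gives $G_t\to G_f$. Lemma 1 then gives $\beta_t\to B(G_f)=\beta_f$.

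*Statement ii.* Let $\mathcal C$ be the closure of the trajectory from $G^0$, and run the process with a facility. For large $t_0$, lemma 3 gives $t^*=t_0$ with probability at least $1-Ct_0^{-\nu'}$. On this event (A12) holds with $\sigma=t_0$. The facility is never invoked, so the process coincides with the one without a facility. Convergence follows from statement i. The tracking bound follows from (A12), with a smaller $\eta$, and lemma 1. Small values of $t_0$ are covered by enlarging $C$.

*Statement iii.* If $\beta_t\to\beta$, then $\beta\in\mathcal U$ and $G_t\to M(\beta)$. For small $\delta_0$, (A13) places $M(\beta)$ within $\delta_1/2$ of $\mathcal C$, and in particular it is positive. By lemmas 1 and 3, $\beta_t-B_t(G_t)\to0$. Hence $\beta=B(M(\beta))$.

*Statement iv.* We use the following theorem of Daleckii and Krein (1974, chap. 7, sec. 2). A rest point of a twice continuously differentiable vector field on a Banach space is Lyapunov unstable if the linearization has a spectral point with positive real part.

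It gives a small $\eta_1>0$ and priors $G^0$ arbitrarily near $G_f$ whose trajectories first reach distance $\eta_1$ from $G_f$ at a finite time $\bar\tau$. Equation (7) implies

$$G(\bar\tau)-G_f=e^{-\bar\tau}(G^0-G_f)+\int_0^{\bar\tau}e^{\tau-\bar\tau}\big[M(B(G(\tau)))-G_f\big]\,d\tau.$$

Suppose that $\|G^0-G_f\|\le\eta_1/2$. Since $M$ is locally Lipschitz, $\|B(G(\tau))-\beta_f\|\ge2\eta$ at some $\tau\le\bar\tau$, for an $\eta>0$ independent of $G^0$.

Take $\mathcal C$ to be this piece of trajectory, and apply (A12) with lemma 5(a). With probability tending to one, no reset occurs over this horizon, and beliefs track $B(G(\tau))$ closely enough to leave the $\eta$-ball around $\beta_f$. ∎

### G. Proof of proposition 3

With infinitely many lags, $S(\beta)=(r_a,r_b)$ as given by (12), and every belief of this form has $\Delta=0$. Thus $S$ is affine and $S\circ S$ is constant. This proves statement i, with $\beta_{f,al}=\beta_{f,b,l+1}=\rho^{l-1}$.

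With $p$ lags, a change in $\beta_{ap}$ alone changes only $\Delta_p$. By (12) it is an eigenvector of $DS$ with eigenvalue $g>ce^{1/c}\ge e$. This proves statement ii.

For statement iii, introduce a facility with $\mathcal C=\{G_f\}$ and small $\delta$. Take $\kappa=\alpha=1/14$, so that $\nu=1/8$. Let $t_0$ be large and work on the event $t^*=t_0$, whose probability tends to one. We show that a reset must occur.

Suppose not. Then $G_t$ stays within $\delta_1$ of $G_f$. Let $A_l(t)$ be $t$ times the component $r_{al}$ of $G_t$. By (A6) and (12),

$$A_l(t)=t\rho^{l-1}+g\sum_{s=t_0}^{t-1}\big(\Delta_{s,l}+\Delta_{s,l-1}\big).\tag{A14}$$

In $G_t$, each $R_j$ is the white-noise sequence and $r_{b,l+1}=r_{al}$. Lemmas 1 and 3 therefore give

$$\Delta_{t,l}=O(t^{-\nu})\ \ (l<p_t),\qquad\Delta_{t,p_t}=\frac{A_{p_t}(t)}t+O(t^{-\nu}),\qquad\Delta_{t,l}=0\ \ (l>p_t).$$

Because $c\log(1/\rho)<\nu$, the term $\rho^{p_t}$ dominates any fixed multiple of $t^{-\nu}$ when $t_0$ is large.

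Let $t_p$ be the first date, not before $t_0$, at which the lag length is $p$. For $t_p\le t<t_{p+1}$, (A14) gives

$$A_p(t+1)-A_p(t)\ge gA_p(t)/t.$$

Thus, if $A_p(t_p)>0$, then $A_p$ increases throughout this interval. Applying (A14) at lag $p+1$ then gives

$$\begin{aligned}A_{p+1}(t_{p+1})&\ge t_{p+1}\rho^p-Ct_{p+1}^{1-\nu}+gA_p(t_p)\log(t_{p+1}/t_p)\\&>gA_p(t_p)\log(t_{p+1}/t_p).\end{aligned}$$

For the initial lag length, $A_p(t_0)=t_0\rho^{p-1}>0$, so positivity persists by induction. Since $t_{p+1}/t_p\to e^{1/c}$, the ratio $A_p(t_p)/t_p$ eventually grows at each stage by a factor arbitrarily close to $ge^{-1/c}/c>1$, or by more. This contradicts the boundedness of $G_t$.

At the first reset date $t$, the outlier screen is passed, so $d_t(G_f)\ge\delta$. Lemma 3 gives $\|G_t-G_f\|\ge\delta/2$. By (A6), some earlier belief lies at a distance of at least $\delta/(2C)$ from $\beta_f$. Until date $t$, the process coincides with the one without a facility. ∎
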